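\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\Sp}{\mathbb S}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\title{A structure theorem for shape functions defined on singular sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider shape functions whose Eulerian semi-derivative at a compact set $M\subset\R^d$ exists, and is linear and continuous, on vector fields of class $C^k$ for some finite $k\ge1$. If $M$ is subanalytic, or more generally definable in a polynomially bounded o-minimal structure, we prove that on smooth fields these derivatives are exactly the distributions on the unit normal bundle of $M$ applied to the normal velocity. This fails in every other o-minimal structure. The order of the distribution may exceed $k$: for a planar cusp with integer exponent $p\ge2$ the optimal order is $k+p-1$. On sets that are locally $C^{k+1}$-diffeomorphic to polyhedra we obtain a formula without loss of order, which contains Sturm's theorem for submanifolds with boundary. At an arbitrary compact set we expand the derivative, on $C^{k+1}$ fields, in a series whose terms each involve a bounded number of normal components.
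\end{abstract}

\section{Introduction}
According to the Hadamard--Zol\'esio structure theorem \cite{DZ92,DZ}, a shape function $J$ responds to first order only to normal motions of the boundary. If $\Omega\subset\R^d$ has a compact boundary of class $C^{k+1}$ and $dJ(\Omega)$ is linear and continuous on $C^k$ vector fields, then
\begin{equation}\label{eq:classical}
dJ(\Omega)(X)=g(X|_{\partial\Omega}\cdot\nu),\qquad g\in C^k(\partial\Omega)^*.
\end{equation}
This formula makes two assertions. The derivative depends only on the normal component of $X$, and it is bounded by finitely many derivatives of that component.

Domains with a smooth crack of codimension one were treated in \cite{FS} and \cite{La06}. Sturm \cite[Theorem 5.5]{St} unified these results. For a compact $C^{k+1}$-submanifold $M$ with boundary, of any codimension, he proved that
\begin{equation}\label{eq:sturm}
dJ(M)(X)=h(X^\perp_M)+g(X|_{\partial M}\cdot\eta),
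\end{equation}
where $X_M^\perp$ is the part of $X$ normal to $M$, $\eta$ is the unit conormal of $\partial M$, and $h,g$ are continuous for the $C^k$ norms.

For sets of finite perimeter, Lamboley and Pierre \cite{LP} showed that the derivative factors through the normal component on the reduced boundary. This extends the first assertion in \eqref{eq:classical}, but it does not make $g$ a distribution, and it does not see cracks or other null sets. Boundary expressions on polygons, for derivatives admitting a tensor representation, are given in \cite{La20}.

The present paper establishes both assertions on sets with singularities. Every compact set $M$ has a unit normal bundle $N(M)\subset M\times\Sp^{d-1}$, on which a vector field defines the function $X\cdot\nu:(x,\nu)\mapsto X(x)\cdot\nu$. We call $M$ tame if, in smooth charts, it is definable in a polynomially bounded o-minimal structure. All compact semialgebraic and subanalytic sets are tame, so cusps, conical points, tangential contacts and pieces of different dimensions are allowed. Assume that $dJ(M)$ exists and is linear and continuous on $C^k$ fields, $k\ge1$. We prove the following.
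\begin{itemize}
\item If $M$ is tame, there is $\ell=\ell(M,k)$ such that
\begin{equation}\label{eq:intro}
dJ(M)(X)=g(X\cdot\nu),\qquad g\in C^\ell(N(M))^*,
\end{equation}
for all $C^\ell$ fields. Every $g$ occurs for a shape function that is differentiable along $C^{\ell+1}$ fields (Theorem~\ref{thm:main}). For subanalytic $M$ one can replace $N(M)$ by a compact analytic manifold of dimension $d-1$ (Corollary~\ref{cor:sub}).
\item If $M$ is a curved polyhedron of class $C^{k+1}$, the derivative is a sum of functionals of order $k$ of the components normal to the faces (Theorem~\ref{thm:poly}). Formula \eqref{eq:sturm} is the case of the two faces $M$ and $\partial M$.
\item If $M$ is any compact set, the derivative is given on $C^{k+1}$ fields by an absolutely convergent series, each term of which involves at most $n$ values of $X\cdot\nu$. The number $n$ depends only on $k$ and $d$, and every such series is a shape derivative (Theorem~\ref{thm:general}).
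\item The restrictions in \eqref{eq:intro} are necessary. At the cusp $\{0\le x\le1,\ 0\le y\le x^p\}$, with $p\ge2$ an integer, the least admissible $\ell$ is $k+p-1$. Formula \eqref{eq:intro} holds for all compact sets of an o-minimal structure if and only if the structure is polynomially bounded (Section~\ref{sec:cusp}).
\end{itemize}
For a general tame set our proof gives no explicit value of $\ell$.

The main external tool is the finiteness principle for smooth selections in the form given by Fefferman, Israel and Luli \cite{FIL}. It builds on work of Yu.~Brudnyi, Shvartsman and Fefferman. The idea of reading such a principle as a decomposition of functionals appears, for scalar traces, in \cite{Bru}. We combine it with a uniform boundedness principle for definable families (Lemma~\ref{lem:ub}) to obtain an estimate for equations $a\cdot(Y\circ\varphi)=H$. For analytic $a,\varphi$ this estimate belongs to the composite function theory of Bierstone, Milman and Paw\l ucki \cite[Theorem 1.2, Remark 1.7]{BMP}. Related results are \cite{BCM}, for smooth definable data, and \cite{FL}, for semialgebraic coefficients. Our argument requires no regularity of $a$ and $\varphi$, which is why it applies in all polynomially bounded structures.

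In Section~\ref{sec:pre}, we fix the function spaces and the classes of sets.

In Section~\ref{sec:nag}, invariance under a flow is expressed through the normal bundle.

In Section~\ref{sec:gen}, we treat arbitrary compact sets.

In Section~\ref{sec:main}, we split vector fields with estimates and deduce the main theorem.

In Section~\ref{sec:app}, we turn to cracks, shape Hessians and cusps.

\section{Preliminaries}\label{sec:pre}
Throughout, $D\subset\R^d$ is open, $M\subset D$ is compact and non-empty, and $k\ge1$ is an integer. The topological boundary of a set $A$ is $\fr(A)$.

\subsection{Function spaces}
Let $\|f\|_k:=\max_{|\alpha|\le k}\|\partial^\alpha f\|_{L^\infty}$. We write $C^k_b(\R^m)$ for the $C^k$ functions with finite norm and $W^{k,\infty}(\R^m)$ for the functions whose derivatives of order less than $k$ are bounded and Lipschitz. Without an argument, $C_b^k$ and $W^{k,\infty}$ denote spaces of vector fields on $\R^d$. The norm of a linear functional $L$ on $C^k_b$ is written $\|L\|_{-k}$.

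For compact $K\subset\R^m$, the space $C^k(K)$ consists of the restrictions to $K$ of functions in $C_b^k(\R^m)$, with the norm
\[
\|f\|_{C^k(K)}:=\inf\{\|H\|_k:\ H|_K=f\}.
\]
Thus $C^k(K)^*$ consists of distributions of order at most $k$ that depend only on the values of the test function on $K$. For a compact submanifold these are the usual spaces.

We use Whitney's extension theorem \cite{Wh}, \cite[Ch.~VI]{Ste} in the following form. Let $(F^\gamma)_{|\gamma|\le k}$ be functions on $K$ and put
\[
R^\gamma(x,y):=F^\gamma(y)-\sum_{|\beta|\le k-|\gamma|}F^{\gamma+\beta}(x)\frac{(y-x)^\beta}{\beta!}.
\]
Suppose that for all $x,y\in K$
\begin{equation}\label{eq:whitney}
|F^\gamma(x)|\le\rho,\qquad |R^\gamma(x,y)|\le\rho|x-y|^{k-|\gamma|},
\end{equation}
and that $R^\gamma(x,y)=o(|x-y|^{k-|\gamma|})$ uniformly as $|x-y|\to0$. Then there is $f\in C^k_b(\R^m)$ with $\partial^\gamma f=F^\gamma$ on $K$ and $\|f\|_k\le C(k,m)\rho$.

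\subsection{Tame sets and curved polyhedra}
An {\bf o-minimal structure} is a family of subsets of the spaces $\R^m$, called {\bf definable}, with the following properties. It contains the semialgebraic sets, it is stable under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. The structure is {\bf polynomially bounded} if every definable function on $(0,1)$ is $O(\varepsilon^{-q})$ as $\varepsilon\to0$, for some $q$. The semialgebraic sets form such a structure. So does $\R_{\rm an}$, whose compact sets are the compact subanalytic sets, and so does the structure generated by $\R_{\rm an}$ and all real power functions.

We need three standard facts; see \cite{vdD,DM}.
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable sets is definable. A definable family of non-empty sets has a definable selection.
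\item[(O2)] A definable set is a finite union of definable $C^1$-submanifolds, and it has the same dimension as its closure.
\item[(O3)] The discontinuity set of a definable function on $Z$ is empty or has dimension less than $\dim Z$.
\end{itemize}

\begin{defin}
The set $M$ is {\bf tame} if each of its points has an open neighbourhood $U$ and a $C^\infty$-diffeomorphism $\psi:U\to V$ onto an open ball such that $\psi(M\cap U)$ is definable in a polynomially bounded o-minimal structure.
\end{defin}

\begin{defin}\label{def:poly}
Let $M$ be the union of a finite family $\mathcal F$ of compact sets, called faces. Then $M$ is a {\bf curved polyhedron of class $C^{k+1}$} if each $x\in M$ has an open neighbourhood $U$ and a $C^{k+1}$-diffeomorphism $\psi:U\to V$ onto an open ball such that
\begin{itemize}
\item[(i)] for every $F\in\mathcal F$ there is a compact convex polytope $P_F$, possibly empty, with $\psi(F\cap U)=P_F\cap V$;
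\item[(ii)] $\psi(x)$ lies in the relative interior of at least one $P_F$.
\end{itemize}
\end{defin}

Each face has a tangent space $T_yF$ at each of its points, namely the preimage under $\partial\psi(y)$ of the linear space parallel to $P_F$. We denote by $X_F^\perp(y)$ the orthogonal projection of $X(y)$ onto $(T_yF)^\perp$. If $X$ is of class $C^k$, then $X_F^\perp\in C^k(F,\R^d)$.

The image of a finite simplicial complex under a $C^{k+1}$-diffeomorphism is a curved polyhedron. So is a compact $C^{k+1}$-submanifold with boundary, with $\mathcal F=\{M,\partial M\}$.

\subsection{Eulerian semi-derivative}
We denote the flow of a vector field $X\in C_b^1$ by $\Phi_t=\Phi_t^X$.

\begin{defin}\label{def:diff}
A shape function $J$ is {\bf $C^k$-shape differentiable} at a set $A\subset D$ if
\[
dJ(A)(X):=\lim_{t\searrow0}\frac{J(\Phi_t(A))-J(A)}{t}
\]
exists for all $X\in C^k_c(D,\R^d)$ and is linear and continuous on that space.
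\end{defin}

The limit is required to exist for $C^k$ fields and not only for smooth ones. The proof of \eqref{eq:sturm} in \cite{St} uses the same property, since it evaluates the semi-derivative on tangent fields of class $C^k$.

\section{Nagumo's theorem and the normal bundle}\label{sec:nag}
\begin{defin}
For $A\subset\R^d$, let $N_0(A)$ be the set of {\bf proximal normals}. These are the pairs $(x,\nu)\in A\times\Sp^{d-1}$ for which there is a constant $C$ with
\begin{equation}\label{eq:prox}
\nu\cdot(y-x)\le C|y-x|^2\quad\text{for all }y\in A.
\end{equation}
The {\bf unit normal bundle} $N(M)$ is the closure of $N_0(M)$ in $\R^{2d}$.
\end{defin}

For the closure of a smooth bounded domain, $N(M)$ is the graph of the outer normal. It suffices to check \eqref{eq:prox} for $y$ near $x$. Hence, by Taylor's formula, a $C^\infty$-diffeomorphism $\psi:U\to V$ induces a diffeomorphism
\begin{equation}\label{eq:lift}
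\hat\psi:U\times\Sp^{d-1}\to V\times\Sp^{d-1},\qquad
\hat\psi(x,\nu):=\Big(\psi(x),\frac{\partial\psi(x)^{-\top}\nu}{|\partial\psi(x)^{-\top}\nu|}\Big),
\end{equation}
which maps the part of $N_0(M)$ over $U$ onto $N_0(\psi(M\cap U))$.

The next form of Nagumo's theorem is due to Bony \cite{Bo} and Brezis \cite{Bre}. We include its short proof.

\begin{lem}\label{lem:nagumo}
For $X\in C^1_b$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Phi_t(M)=M$ for all $t\in\R$.
\item[(b)] For each $x\in M$ there is a curve $\gamma:(-\varepsilon,\varepsilon)\to M$ with $\gamma(0)=x$ and $\gamma'(0)=X(x)$.
\item[(c)] $X\cdot\nu=0$ on $N_0(M)$, or equivalently on $N(M)$.
\end{itemize}
A field with these properties is called {\bf tangent} to $M$.
\end{lem}
\begin{proof}
Clearly (a) implies (b). Inserting $y=\gamma(t)$ in \eqref{eq:prox} and letting $t\to0$ from both sides shows that (b) implies (c).

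Assume (c), let $x\in M$, and put $\delta(t):=\dist(\Phi_t(x),M)$. Let $t$ be a point of differentiability of this Lipschitz function. If $\delta(t)=0$, then $\delta'(t)=0$. Otherwise let $y\in M$ be nearest to $\Phi_t(x)$ and put $\nu:=(\Phi_t(x)-y)/\delta(t)$. Then $(y,\nu)\in N_0(M)$, and $s\mapsto|\Phi_s(x)-y|$ touches $\delta$ from above at $t$. Therefore
\[
|\delta'(t)|=|X(\Phi_t(x))\cdot\nu|=|(X(\Phi_t(x))-X(y))\cdot\nu|\le \operatorname{Lip}(X)\,\delta(t).
\]
By Gronwall's lemma $\delta\equiv0$. So $\Phi_t(M)\subset M$ for all real $t$, which gives (a).
\end{proof}

Let $\mathcal N_k(M)$ be the space of bounded linear functionals on $C^k_b$ that vanish on all tangent fields. Fix $\chi\in C_c^\infty(D)$ equal to $1$ near $M$. Then $L(X)=L(\chi X)$ for every $L\in\mathcal N_k(M)$. If $J$ is $C^k$-shape differentiable at $M$, Lemma~\ref{lem:nagumo} shows that $X\mapsto dJ(M)(\chi X)$ extends $dJ(M)$ to $C^k_b$ and that, with this extension,
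\begin{equation}\label{eq:inN}
dJ(M)\in\mathcal N_k(M).
\end{equation}

\section{The structure theorem for arbitrary compact sets}\label{sec:gen}
\subsection{Normal differences}
Let $A\subset\R^d\times\R^d$. An {\bf $A$-difference of length $n$} is a functional
\begin{equation}\label{eq:diff}
\lambda(X)=\sum_{i=1}^nc_i\,X(x_i)\cdot\xi_i,\qquad c_i\in\R,\quad(x_i,\xi_i)\in A.
\end{equation}
For $A=N_0(M)$ we speak of a {\bf normal difference}. As with divided differences, $\|\lambda\|_{-k}$ can be much smaller than $\sum|c_i|$.

We quote the finiteness principle \cite[Theorem 3(B)]{FIL}.

\begin{thm}[Fefferman--Israel--Luli]\label{thm:FIL}
There are $n_0$ and $C_0$, depending only on $k$ and $d$, with the following property. Let $K(x)\subset\R^d$ be closed and convex for each $x\in\R^d$. Suppose that for each set $S$ of at most $n_0$ points there is $Y^S\in W^{k,\infty}$ with $\|Y^S\|_k\le1$ and $Y^S(x)\in K(x)$ on $S$. Then there is $Y\in W^{k,\infty}$ with $\|Y\|_k\le C_0$ and $Y(x)\in K(x)$ for all $x$.
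\end{thm}

Put $n_k:=d\,n_0$ and, for non-empty $A$,
\[
[X]_{A,k}:=\sup\{|\lambda(X)|:\ \lambda\text{ is an $A$-difference of length }n_k,\ \|\lambda\|_{-k}\le1\}.
\]
Mollification shows that $[X]_{A,k}\le\|X\|_k$ for $X\in W^{k,\infty}$.

\begin{lem}\label{lem:select}
For each $X\in W^{k,\infty}$ there is $Y\in W^{k,\infty}$ such that $Y(x)\cdot\xi=X(x)\cdot\xi$ for all $(x,\xi)\in A$ and $\|Y\|_k\le2C_0[X]_{A,k}$.
\end{lem}
\begin{proof}
If $[X]_{A,k}=0$, take $Y=0$. Otherwise let
\[
K(x):=\{v\in\R^d:\ v\cdot\xi=X(x)\cdot\xi\text{ whenever }(x,\xi)\in A\}.
\]
Given a set $S$ of at most $n_0$ points, let $G$ be the span of the functionals $Y\mapsto Y(x)\cdot\xi$ with $x\in S$ and $(x,\xi)\in A$. Since $\dim G\le n_k$, every element of $G$ is an $A$-difference of length $n_k$. So the linear form $\lambda\mapsto\lambda(X)$ on $G$ has norm at most $[X]_{A,k}$.

The space $G$ is the dual of the finite-dimensional quotient $C_b^k/\bigcap_{\lambda\in G}\ker\lambda$. Hence this form is represented by a field $Y^S\in C^k_b$ with $\|Y^S\|_k\le2[X]_{A,k}$. Then $Y^S(x)\in K(x)$ on $S$, and Theorem~\ref{thm:FIL} applies after scaling.
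\end{proof}

\subsection{Expansion of the shape derivative}
\begin{thm}[Arbitrary compact sets]\label{thm:general}
Let $M\subset D$ be compact and non-empty.
\begin{itemize}
\item[(i)] Let $L\in\mathcal N_k(M)$, for instance the derivative of a shape function that is $C^k$-shape differentiable at $M$. Then there are normal differences $\lambda_j$ of length $n_{k+1}$ such that
\[
L(X)=\sum_{j=1}^\infty\lambda_j(X)\quad\text{for all }X\in C_b^{k+1},\qquad
\sum_{j=1}^\infty\|\lambda_j\|_{-(k+1)}\le C(k,d)\|L\|_{-(k+1)}.
\]
\item[(ii)] Let $\lambda_j$ be normal differences with $\sum_j\|\lambda_j\|_{-k}<\infty$. Then there is a function $J$ on the non-empty compact subsets of $D$ that is $C^k$-shape differentiable at $M$ and satisfies $dJ(M)=\sum_j\lambda_j$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Write $\|\cdot\|$ for $\|\cdot\|_{-(k+1)}$, and let $C_1$ be the constant $2C_0$ for the order $k+1$. By the Arzel\`a--Ascoli theorem, the unit ball $\mathcal U$ of $W^{k+1,\infty}$ is compact for locally uniform convergence of the derivatives of order at most $k$. Every $L'\in\mathcal N_k(M)$ is continuous on $\mathcal U$, and $\|L'\|=\max_{\mathcal U}L'$ by mollification.

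Let $\mathcal C$ be the convex hull of the normal differences of length $n_{k+1}$ and norm at most $C_1\|L\|$. For $X\in\mathcal U$, choose $Y$ by Lemma~\ref{lem:select} with $A=N_0(M)$ and order $k+1$. Then $X-Y\in C_b^k$ is tangent, so
\[
L(X)=L(Y)\le C_1\|L\|\,[X]_{A,k+1}=\sup_{\Lambda\in\mathcal C}\Lambda(X).
\]
The function $(L-\Lambda)(X)$ is affine and continuous in each variable, both $\mathcal C$ and $\mathcal U$ are convex, and $\mathcal U$ is compact. The minimax theorem \cite{Si} therefore gives
\[
\inf_{\Lambda\in\mathcal C}\|L-\Lambda\|=\max_{X\in\mathcal U}\inf_{\Lambda\in\mathcal C}(L-\Lambda)(X)\le0 .
\]
So there is a finite sum $\Lambda$ of normal differences of length $n_{k+1}$, whose norms add up to at most $C_1\|L\|$, with $\|L-\Lambda\|\le\|L\|/2$. Since $L-\Lambda\in\mathcal N_k(M)$, we can iterate. This proves (i) with $C(k,d)=2C_1$.

(ii) We first realise a single normal component. For $(x,\nu)\in N_0(M)$ choose $r\in(0,1]$ with $2r\nu\cdot(y-x)\le\frac12|y-x|^2$ for all $y\in M$, and put
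\[
J_{x,\nu}(K):=\frac{r^2-\dist(x+r\nu,K)^2}{2r}.
\]
Let $\Theta:\R^d\to\R^d$ be bounded by $\varepsilon$ and $\varepsilon$-Lipschitz. For $y\in M$ we have
\begin{align*}
|y+\Theta(y)-x-r\nu|^2&\ge r^2-2r\Theta(x)\cdot\nu+\tfrac12|y-x|^2-4\varepsilon|y-x|\\
&\ge r^2-2r\Theta(x)\cdot\nu-8\varepsilon^2 .
\end{align*}
For $y=x$ the left side is at most $r^2-2r\Theta(x)\cdot\nu+\varepsilon^2$. Apply this to $\Theta=\Phi_t-\id$, for which $\varepsilon=O(t)$ and $\Theta=tX+O(t^2)$ uniformly. We obtain
\begin{equation}\label{eq:single}
|J_{x,\nu}(\Phi_t(M))-tX(x)\cdot\nu|\le C_Xt^2/r,\qquad0<t\le1,
\end{equation}
where $C_X$ depends only on $X$.

Let $L_j:=\lambda_1+\dots+\lambda_j$. Taking linear combinations, we find shape functions $J_j$ and numbers $B_j\nearrow\infty$, independent of $X$, with $J_0=0$, $B_0=0$ and
\[
|J_j(\Phi_t(M))-tL_j(X)|\le C_XB_jt^2,\qquad0<t\le1.
\]
Set $J(M):=0$. For $K\ne M$ set $J(K):=J_{j(K)}(K)$, where $j(K)$ is the largest $j$ with $B_j\le d_H(K,M)^{-1/2}$ and $d_H$ is the Hausdorff distance.

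Let $X\in C^k_c(D,\R^d)$. If $X$ is tangent, then $J(\Phi_t(M))=0$ and all $\lambda_j(X)$ vanish. Otherwise $X(x)\cdot\nu\ne0$ for some $(x,\nu)\in N_0(M)$. Since $J_{x,\nu}$ vanishes at $M$ and is locally Lipschitz for $d_H$, \eqref{eq:single} yields $ct\le d_H(\Phi_t(M),M)\le Ct$ for small $t$, with $c>0$. Hence $j_t:=j(\Phi_t(M))\to\infty$ and $B_{j_t}\le(ct)^{-1/2}$. It follows that
\[
t^{-1}J(\Phi_t(M))=L_{j_t}(X)+O(t^{1/2})\longrightarrow\sum_{j=1}^\infty\lambda_j(X).\qedhere
\]
\end{proof}

\begin{rem}\label{rem:realise}
By (i), and (ii) with $k+1$ in place of $k$, every $L\in\mathcal N_k(M)$ agrees on $C_c^{k+1}(D,\R^d)$ with the derivative of a shape function that is $C^{k+1}$-shape differentiable at $M$.
\end{rem}

\section{The structure theorem for tame sets}\label{sec:main}
The terms of the series in Theorem~\ref{thm:general} are controlled as functionals of $X$. We now have to control them as functionals of $X\cdot\nu$. This is a different matter, because points that are close in $M$ may carry normals that are far apart.

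\subsection{A uniform boundedness principle}
In this subsection we fix a polynomially bounded o-minimal structure. For $z=(z_1,\dots,z_n)\in(\R^m)^n$ we write
\[
j^r_zH:=(\partial^\alpha H(z_i))_{1\le i\le n,\ |\alpha|\le r}\in\R^{N_r}.
\]
The descent by Taylor expansion in the next proof is modelled on the division theorems of H\"ormander \cite{Ho} and \L ojasiewicz \cite{Lo}.

\begin{lem}\label{lem:ub}
Let $r\ge0$, let $z:T\to(\R^m)^n$ and $c:T\to\R^{N_r}$ be definable maps on a non-empty set $T$, and let $z$ be bounded. Put $\mu_t(H):=c(t)\cdot j^r_{z(t)}H$. Then there are $\ell\ge r$ and $C$ such that, for all $H\in C^\ell_b(\R^m)$,
\[
\sup_{t\in T}|\mu_t(H)|<\infty\quad\Longrightarrow\quad\sup_{t\in T}|\mu_t(H)|\le C\|H\|_\ell .
\]
\end{lem}
\begin{proof}
We argue by induction on the dimension of the compact definable set $Z:=\overline{z(T)}$, for all $r$ simultaneously.

\emph{Step 1: removing the unbounded directions.} For $y\in Z$ let $B_y$ be the closed convex hull of $\{0\}\cup\{\pm c(t):z(t)=y\}$. Then $W_y:=\{w:\R w\subset B_y\}$ is a linear subspace. Let $\Pi_y$ be the orthogonal projection onto $W_y^\perp$.

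The set $\Pi_yB_y$ is bounded. Indeed, for $b\in B_y$ the point $\frac12\Pi_yb$ is the midpoint of $b$ and $\Pi_yb-b\in W_y$, so it lies in $B_y\cap W_y^\perp$. If this closed symmetric convex set were unbounded, it would contain a line through the origin. That line would lie in $W_y\cap W_y^\perp=\{0\}$, which is impossible. Thus
\[
\kappa(y):=\sup_{b\in B_y}|\Pi_yb|<\infty .
\]
By Carath\'eodory's theorem and (O1), $B_y$, $\Pi_y$ and $\kappa(y)$ depend definably on $y$.

Now let $H$ satisfy $\sup_t|\mu_t(H)|<\infty$. The linear form $b\mapsto b\cdot j_y^rH$ is bounded on $B_y$, and therefore vanishes on $W_y$. With $\tilde c(t):=\Pi_{z(t)}c(t)$, which does not depend on $H$, we get
\begin{equation}\label{eq:reduced}
\mu_t(H)=\tilde c(t)\cdot j^r_{z(t)}H,\qquad|\tilde c(t)|\le\kappa(z(t)).
\end{equation}

\emph{Step 2: growth of $\kappa$.} Let $Z'$ be the set of points of $Z$ in every neighbourhood of which $\kappa$ is unbounded. It is compact and definable. If $Z'=\emptyset$, then $\kappa$ is bounded and \eqref{eq:reduced} proves the lemma with $\ell=r$. This covers the case $\dim Z=0$.

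Otherwise $\dim Z'<\dim Z$ by (O3). The function
\[
\varepsilon\mapsto\sup\big(\{0\}\cup\{\kappa(y):y\in Z,\ \dist(y,Z')\ge\varepsilon\}\big)
\]
is definable, non-increasing, and finite for $\varepsilon>0$ by compactness. Polynomial boundedness gives an integer $q\ge1$ such that
\begin{equation}\label{eq:loj}
\kappa(y)\dist(y,Z')^q\le C\quad\text{for all }y\in Z.
\end{equation}

\emph{Step 3: descent to $Z'$.} By (O1), choose definably a point $z'(t)\in Z'$ nearest to $z(t)$. In \eqref{eq:reduced}, replace each $\partial^\alpha H(z_i(t))$ by its Taylor expansion of degree $q-1$ about $z_i'(t)$. This produces a family
\[
\mu_t'(H)=c'(t)\cdot j^{r+q-1}_{z'(t)}H
\]
with $c'$ definable and independent of $H$. If $H\in C_b^{r+q}(\R^m)$ and $\sup_t|\mu_t(H)|<\infty$, then \eqref{eq:reduced} and \eqref{eq:loj} give
\[
|\mu_t(H)-\mu'_t(H)|\le C\kappa(z(t))\,|z(t)-z'(t)|^q\,\|H\|_{r+q}\le C\|H\|_{r+q}.
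\]
In particular $\sup_t|\mu_t'(H)|<\infty$. Since $\overline{z'(T)}\subset Z'$, the induction hypothesis applies to $\mu'$ and provides an order $\ell'$. The lemma follows with $\ell=\max(\ell',r+q)$.
\end{proof}

\begin{proposition}\label{prop:solve}
Let $E\subset\R^m$ be bounded and definable, and let $\varphi,a:E\to\R^d$ be definable. For every $k\ge1$ there are $\ell\ge k+1$ and $C$ with the following property. If $X\in C^{k+1}_b$ and $H\in C_b^\ell(\R^m)$ satisfy $a\cdot(X\circ\varphi)=H$ on $E$, then there is $Y\in C_b^k$ with
\[
a\cdot(Y\circ\varphi)=H\ \text{ on }E,\qquad\|Y\|_k\le C\|H\|_\ell .
\]
\end{proposition}
\begin{proof}
We may assume $E\neq\emptyset$. Let $n:=n_{k+1}$ and $A:=\{(\varphi(e),a(e)):e\in E\}$. For $\lambda$ as in \eqref{eq:diff}, consider all $\R^d$-valued families $(F^\gamma)_{|\gamma|\le k+1}$ on $\{x_1,\dots,x_n\}$ that satisfy \eqref{eq:whitney} with $\rho=1$ and order $k+1$. Let $\omega(\lambda)$ be the supremum of $\sum_ic_iF^0(x_i)\cdot\xi_i$ over these families. It is a semialgebraic function of $(c_i,x_i,\xi_i)_{i\le n}$. By the theorems of Taylor and Whitney it is comparable to $\|\lambda\|_{-(k+1)}$, with constants depending only on $k$ and $d$.

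For $t=(c,e)\in\R^n\times E^n$, let $\lambda_t$ be the $A$-difference with data $(c_i,\varphi(e_i),a(e_i))$, and put $\mu_t(H):=\sum_ic_iH(e_i)$. The set $T:=\{t:\omega(\lambda_t)\le1\}$ is definable. Let $\ell\geq k+1$ be given by Lemma~\ref{lem:ub} for the family $(\mu_t)_{t\in T}$.

For $X$ and $H$ as in the statement we have $\mu_t(H)=\lambda_t(X)$. So $\sup_T|\mu_t(H)|$ is comparable to $[X]_{A,k+1}$, which is finite. Lemma~\ref{lem:ub} gives $[X]_{A,k+1}\le C\|H\|_\ell$, and Lemma~\ref{lem:select} supplies the required $Y\in W^{k+1,\infty}\subset C^k_b$.
\end{proof}

\subsection{Splitting of vector fields}
For constant coefficients on polytopes, a direct construction avoids the loss of derivatives.

\begin{lem}\label{lem:flat}
Let $P_1,\dots,P_q\subset\R^d$ be compact convex polytopes and let $A_1,\dots,A_q$ be $d\times d$ matrices. Put $|X|_*:=\sum_i\|A_iX\|_{C^k(P_i)}$. For each $X\in C_b^k$ there is $Y\in C^k_b$ with $A_iY=A_iX$ on $P_i$ for all $i$ and $\|Y\|_k\le C|X|_*$, where $C$ does not depend on $X$.
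\end{lem}
\begin{proof}
Triangulate $\bigcup P_i$ so that each $P_i$ is a subcomplex. List all closed simplices $\sigma_1,\sigma_2,\dots$ by non-decreasing dimension, and let $K_j:=\sigma_1\cup\dots\cup\sigma_j$ and $K_0:=\emptyset$. Call $X$ \emph{flat} at $x$ if, for every $i$ with $x\in P_i$, the restriction of $A_iX$ to the affine hull of $P_i$ vanishes at $x$ together with its derivatives of order at most $k$. It suffices to prove the following claim.

\smallskip\noindent
\emph{If $X$ is flat on $K_{j-1}$, there is $Y\in C_b^k$ with $\|Y\|_k\le C|X|_*$ such that $X-Y$ is flat on $K_j$.}

\smallskip\noindent
Indeed, then $|X-Y|_*\le C|X|_*$, so we may apply the claim successively and add the finitely many fields obtained.

Let $\sigma:=\sigma_j$ and $I:=\{i:\sigma\subset P_i\}$. Note that $\sigma\cap K_{j-1}$ is the relative boundary $\partial\sigma$. Choose affine coordinates $(u,w)$ in which the affine hull of $\sigma$ is $\{w=0\}$. For $i\in I$ the affine hull of $P_i$ is then $\{w\in W_i\}$, for a linear subspace $W_i$.

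For $0\le b\le k$, let $\mathcal H_b$ be the space of $\R^d$-valued homogeneous polynomials of degree $b$ in $w$, and put $\mathcal R_bQ:=(A_iQ|_{W_i})_{i\in I}$. Let $\Pi_b$ be a linear projection of $\mathcal H_b$ with kernel $\ker\mathcal R_b$. Then
\begin{equation}\label{eq:proj}
\mathcal R_b\Pi_b=\mathcal R_b,\qquad|\Pi_bQ|\le C|\mathcal R_bQ|.
\end{equation}
Let $X_b(u)\in\mathcal H_b$ be the term of degree $b$ in the Taylor expansion of $X(u,\cdot)$ at $0$, and let $Q_b:=\Pi_bX_b$. Both are of class $C^{k-b}$ in $u$.

For $|\alpha|\le k-b$, the coefficients of $\mathcal R_b\partial_u^\alpha X_b(u)$ are, up to constant factors, derivatives of order $|\alpha|+b$ of the fields $A_iX$ along the affine hulls of the $P_i$, $i\in I$. On $\sigma$ they are bounded by $C|X|_*$, and on $\partial\sigma$ they vanish by flatness. By \eqref{eq:proj},
\begin{equation}\label{eq:Qb}
|\partial_u^\alpha Q_b|\le C|X|_*\ \text{ on }\sigma,\qquad\partial^\alpha_uQ_b=0\ \text{ on }\partial\sigma\qquad(|\alpha|\le k-b).
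\end{equation}
For $\gamma=(\alpha,\beta)$ with $|\gamma|\le k$, define $F^\gamma:=\partial_u^\alpha\partial_w^\beta Q_{|\beta|}$ on $\sigma$ and $F^\gamma:=0$ on $K_{j-1}$. We check the hypotheses of Whitney's theorem on $K_j$, with $\rho=C|X|_*$.

For two points of $\sigma$, the increment has no $w$-component, and the hypotheses follow from Taylor's theorem for $Q_b$ on the convex set $\sigma$. For two points of $K_{j-1}$ they are trivial. Let $x\in\sigma$ and $y\in K_{j-1}$. If $\sigma$ is a vertex, $|x-y|$ is bounded below and \eqref{eq:Qb} suffices. Otherwise
\[
\dist(x,\partial\sigma)\le C|x-y|,
\]
because a simplex $\tau\subset K_{j-1}$ either has positive distance from $\sigma$ or satisfies the polyhedral bound $\dist(x,\sigma\cap\tau)\le C\dist(x,\tau)$ on $\sigma$; see \cite{Hof}. Expanding about a nearest point of $\partial\sigma$ and using \eqref{eq:Qb}, we see that $|F^\gamma(x)|$ is at most $C|X|_*|x-y|^{k-|\gamma|}$ and is uniformly $o(|x-y|^{k-|\gamma|})$. The same bounds follow for $R^\gamma(x,y)$ and $R^\gamma(y,x)$.

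Let $Y$ be the Whitney extension. Its derivatives of order at most $k$ vanish on $K_{j-1}$, so $X-Y$ is flat there. A point of $\sigma\setminus\partial\sigma$ lies in $P_i$ only if $i\in I$. At such a point $X-Y$ is flat because $\mathcal R_b\partial^\alpha_u(X_b-Q_b)=0$.
\end{proof}

\begin{lem}[Splitting]\label{lem:split}
\leavevmode
\begin{itemize}
\item[(i)] Let $M$ be tame. There are $\ell\ge k+1$ and $C$ such that every $X\in C^\ell_b$ can be written as $X=X^{\mathfrak t}+Y$, where $X^{\mathfrak t},Y\in C^k_b$, the field $X^{\mathfrak t}$ is tangent to $M$, and
\[
\|Y\|_k\le C\|X\cdot\nu\|_{C^\ell(N(M))}.
\]
\item[(ii)] Let $M$ be a curved polyhedron of class $C^{k+1}$. Then every $X\in C_b^k$ has such a splitting with $\|Y\|_k\le C\sum_{F\in\mathcal F}\|X_F^\perp\|_{C^k(F)}$.
\end{itemize}
\end{lem}
\begin{proof}
Cover $M$ by finitely many of the charts $\psi:U\to V$ from the relevant definition, and choose functions $\theta\in C^\infty_c(U)$ whose sum is $1$ on $M$. It is enough to find, for each chart, a field $Y$ with the required bound such that $\theta X-Y$ is tangent. Fix $\zeta\in C_c^\infty(U)$ with $\zeta\theta=\theta$. We write $\psi_*$ and $\psi^*$ for the push-forward and pull-back of vector fields, and put $\tilde X:=\psi_*(\theta X)$, extended by zero.

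(i) By (O1), the bounded set $E:=N_0(\psi(M\cap U))$ is definable. Apply Proposition~\ref{prop:solve} with $\varphi(x,\nu)=x$ and $a(x,\nu)=\nu$, taking for $\ell$ the maximum over the charts. Let $H\in C^\ell_b(\R^{2d})$ extend $X\cdot\nu$ from $N(M)$, with $\|H\|_\ell\le2\|X\cdot\nu\|_{C^\ell(N(M))}$. Using \eqref{eq:lift}, define $\tilde H$ on $V\times\Sp^{d-1}$ by
\[
\tilde H(\hat\psi(x,\nu)):=\frac{\theta(x)H(x,\nu)}{|\partial\psi(x)^{-\top}\nu|}.
\]
Extend it by zero in the first variable, and radially with a fixed cut-off in the second. Then $\|\tilde H\|_\ell\le C\|H\|_\ell$ and $\tilde H=\tilde X\cdot\nu$ on $E$. The proposition gives $\tilde Y$ with $\tilde Y\cdot\nu=\tilde X\cdot\nu$ on $E$ and $\|\tilde Y\|_k\le C\|H\|_\ell$. The field $Y:=\zeta\psi^*\tilde Y$ has the required bound and satisfies $(\theta X-Y)\cdot\nu=0$ on $N_0(M)$.

(ii) Let $A_F$ be the orthogonal projection whose kernel is the linear space parallel to $P_F$. If $Z_F\in C^k_b$ extends $X^\perp_F$, then $A_F\tilde X=A_F\psi_*(\theta Z_F)$ on $P_F$. As $\psi$ is of class $C^{k+1}$, this gives
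\[
\|A_F\tilde X\|_{C^k(P_F)}\le C\|X_F^\perp\|_{C^k(F)}.
\]
Take $\tilde Y$ from Lemma~\ref{lem:flat} and put $Y:=\zeta\psi^*\tilde Y$. Then $(\theta X-Y)(x)\in T_xF$ for every face $F$ and every $x\in F$. By Definition~\ref{def:poly}(ii), $\theta X-Y$ satisfies condition (b) of Lemma~\ref{lem:nagumo}.
\end{proof}

\subsection{The structure theorem}
We can now prove the main result.

\begin{thm}[Structure theorem for tame sets]\label{thm:main}
Let $M\subset D$ be a non-empty compact tame set.
\begin{itemize}
\item[(i)] For each $k\ge1$ there is an integer $\ell=\ell(M,k)\geq k$ with the following property. Whenever $J$ is $C^k$-shape differentiable at $M$, there is a continuous linear functional $g:C^\ell(N(M))\to\R$ such that
\begin{equation}\label{eq:main}
dJ(M)(X)=g(X\cdot\nu)\quad\text{for all }X\in C_c^\ell(D,\R^d).
\end{equation}
Moreover, $\|g\|\le C(M,k)\|dJ(M)\|_{-k}$.
\item[(ii)] Conversely, let $\ell\ge1$ and $g\in C^\ell(N(M))^*$. Then there is a shape function $J$ that is $C^{\ell+1}$-shape differentiable at $M$ and satisfies $dJ(M)(X)=g(X\cdot\nu)$ for all $X\in C_c^{\ell+1}(D,\R^d)$.
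\end{itemize}
\end{thm}
\begin{proof}
(i) Let $L:=dJ(M)$, and split $X\in C_b^\ell$ as in Lemma~\ref{lem:split}(i). By \eqref{eq:inN},
\begin{equation}\label{eq:HB}
|L(X)|=|L(Y)|\le C\|L\|_{-k}\|X\cdot\nu\|_{C^\ell(N(M))}.
\end{equation}
Hence $X\cdot\nu\mapsto L(X)$ is a well-defined bounded functional on a subspace of $C^\ell(N(M))$. We extend it by the Hahn--Banach theorem.

(ii) The functional $X\mapsto g(X\cdot\nu)$ belongs to $\mathcal N_\ell(M)$, so Remark~\ref{rem:realise} applies.
\end{proof}

\begin{thm}[Curved polyhedra]\label{thm:poly}
Let $M\subset D$ be a curved polyhedron of class $C^{k+1}$, and let $J$ be $C^k$-shape differentiable at $M$. Then there are continuous linear functionals $h_F:C^k(F,\R^d)\to\R$ such that
\[
dJ(M)(X)=\sum_{F\in\mathcal F}h_F(X_F^\perp)\quad\text{for all }X\in C^k_c(D,\R^d).
\]
\end{thm}
\begin{proof}
Lemma~\ref{lem:split}(ii) and \eqref{eq:inN} give $|dJ(M)(X)|\le C\sum_F\|X_F^\perp\|_{C^k(F)}$. Apply the Hahn--Banach theorem in $\prod_FC^k(F,\R^d)$.
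\end{proof}

\begin{rem}
For a compact $C^{k+1}$-submanifold, take $\mathcal F=\{M,\partial M\}$. Since $X^\perp_{\partial M}=X_M^\perp|_{\partial M}+(X\cdot\eta)\eta$, Theorem~\ref{thm:poly} gives Sturm's formula \eqref{eq:sturm} with the same regularity and the same order. One takes $h(Z):=h_M(Z)+h_{\partial M}(Z|_{\partial M})$ and $g(v):=h_{\partial M}(v\eta)$.
\end{rem}

On a subanalytic set the shape gradient can be placed on a smooth manifold, just as in \eqref{eq:classical}.

\begin{cor}\label{cor:sub}
Let $M\subset D$ be non-empty, compact and subanalytic. There are a compact real analytic manifold $\Sigma$ of dimension $d-1$ and an analytic map $(\varphi,\nu):\Sigma\to\R^d\times\Sp^{d-1}$ with image $N(M)$ such that the following holds. For each $k\ge1$ there is $\ell\ge k$ such that every $J$ that is $C^k$-shape differentiable at $M$ satisfies
\[
dJ(M)(X)=g\big((X\circ\varphi)\cdot\nu\big)\quad\text{for all }X\in C_c^\ell(D,\R^d),
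\]
with a distribution $g$ on $\Sigma$ of order at most $\ell$. Every distribution on $\Sigma$ occurs in this way for some $k$ and $J$.
\end{cor}
\begin{proof}
By (O1), $N(M)$ is compact and subanalytic. Decompose $M$ into submanifolds $S$ as in (O2). A proximal normal at $x\in S$ is orthogonal to $T_xS$, so $\dim N(M)\le d-1$. Equality holds because each $\nu\in\Sp^{d-1}$ is a proximal normal at a maximum point of $x\mapsto x\cdot\nu$ on $M$. By the uniformization theorem \cite[Theorem 0.1]{BM}, a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. This provides $\Sigma$, $\varphi$ and $\nu$.

Cover $\Sigma$ by finitely many closed cubes in analytic charts, and let $E\subset\R^d$ be a disjoint union of copies of these cubes. On $E$ the maps $\varphi$ and $a:=\nu$ are definable in $\R_{\rm an}$. Proposition~\ref{prop:solve} gives, for $X\in C^\ell_b$, a field $Y$ such that $X-Y$ is tangent and $\|Y\|_k\le C\|(X\circ\varphi)\cdot\nu\|_{C^\ell(\Sigma)}$. We conclude as in \eqref{eq:HB}. The converse follows from Remark~\ref{rem:realise}, since distributions on $\Sigma$ have finite order.
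\end{proof}

\section{Applications to shape functions}\label{sec:app}
\subsection{Cracked sets and unions of submanifolds}
The proofs of our representation formulas use only \eqref{eq:inN}, so they also cover open sets. Let $\Omega\ne\emptyset$ be bounded and open with $\overline\Omega\subset D$, and put $M:=\fr(\Omega)$. A flow that preserves $M$ preserves $\Omega$, because no trajectory starting outside $M$ can meet $M$. Hence $dJ(\Omega)\in\mathcal N_k(M)$ whenever $J$ is $C^k$-shape differentiable at $\Omega$.

In particular, \eqref{eq:main} holds for $dJ(\Omega)$ when $\Omega=\tilde\Omega\setminus S$, where $\tilde\Omega$ has a $C^\infty$ boundary and $S\subset\tilde\Omega$ is a compact tame set with empty interior. The crack $S$ may kink and branch.

When the set is assembled from analytic pieces, the terms of \eqref{eq:sturm} for the individual pieces already suffice, at the price of a higher order.

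\begin{cor}\label{cor:union}
Let $M=M_1\cup\dots\cup M_q\subset D$, where each $M_i$ is a compact real analytic submanifold with possibly empty analytic boundary and conormal $\eta_i$. The dimensions and the intersections of the $M_i$ are arbitrary. For each $k\ge1$ there is $\ell\ge k$ such that every $J$ that is $C^k$-shape differentiable at $M$ satisfies
\[
dJ(M)(X)=\sum_{i=1}^q\Big(h_i(X^\perp_{M_i})+g_i(X|_{\partial M_i}\cdot\eta_i)\Big)\quad\text{for all }X\in C^\ell_c(D,\R^d),
\]
with $h_i\in C^\ell(M_i,\R^d)^*$ and $g_i\in C^\ell(\partial M_i)^*$.
\end{cor}
\begin{proof}
Let $E$ be the union of pairwise disjoint translates of $d$ copies of each $M_i$ and one copy of each $\partial M_i$. Let $\varphi$ undo the translations. On the copies of $M_i$, let $a$ run through the rows of the orthogonal projection onto $(T_xM_i)^\perp$. On the copy of $\partial M_i$, let $a:=\eta_i$. These data are definable in $\R_{\rm an}$.

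For $X\in C_b^\ell$, Proposition~\ref{prop:solve} gives a field $Y$ with
\[
\|Y\|_k\le C\sum_i\big(\|X^\perp_{M_i}\|_{C^\ell(M_i)}+\|X\cdot\eta_i\|_{C^\ell(\partial M_i)}\big)
\]
such that $X-Y$ takes values in the tangent spaces of every $M_i$ and every $\partial M_i$. By Lemma~\ref{lem:nagumo}(b), $X-Y$ is tangent to $M$. The Hahn--Banach theorem finishes the proof.
\end{proof}

\subsection{The shape Hessian at a critical set}
For smooth domains the following fact is part of the second order structure theorem of Novruzi and Pierre \cite{NP}.

\begin{cor}
Let $M$ be tame. Suppose that $\mathcal J(\Theta):=J((\id+\Theta)(M))$ is defined near $0$ in $C^k_b$, is twice Fr\'echet differentiable at $0$, and satisfies $\mathcal J'(0)=0$. Then, with $\ell$ as in Lemma~\ref{lem:split}(i),
\[
|\mathcal J''(0)(X_1,X_2)|\le C\|X_1\cdot\nu\|_{C^\ell(N(M))}\|X_2\cdot\nu\|_{C^\ell(N(M))}\quad\text{for all }X_1,X_2\in C_b^\ell.
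\]
Thus the Hessian is a bounded bilinear form in the normal components.
\end{cor}
\begin{proof}
Let $B:=\mathcal J''(0)$, and let $X,Z\in C^k_b$ with $Z$ tangent. We claim that $B(X,Z)=0$. Since $\mathcal J(\Theta)=\mathcal J(\chi\Theta)$ near $0$, we may assume that $X$ and $Z$ have compact support. Then
\[
(\id+tX)\circ\Phi_t^Z-\id=t(X+Z)+o(t)\quad\text{in }C_b^k.
\]
The maps $(\id+tX)\circ\Phi^Z_t$ and $\id+tX$ send $M$ to the same set. Comparing second order expansions gives $B(X+Z,X+Z)=B(X,X)$. The same holds for $-Z$, and the claim follows. Now split $X_1$ and $X_2$ by Lemma~\ref{lem:split}(i) and use $B(X_1,X_2)=B(Y_1,Y_2)$.
\end{proof}

\subsection{The order of the shape gradient at a cusp}\label{sec:cusp}
Consider the planar set
\[
M_f:=\{(x,y):\ 0\le x\le1,\ 0\le y\le f(x)\}\subset D.
\]

\begin{proposition}\label{prop:cusp}
Let $k\ge1$.
\begin{itemize}
\item[(i)] Let $f(s)=s^p$ with an integer $p\ge2$. The least $\ell$ such that \eqref{eq:main} holds for all shape functions that are $C^k$-shape differentiable at $M_f$ is $k+p-1$.
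\item[(ii)] Let $f(s)=e^{-1/s}$ and $f(0)=0$. There is a shape function, $C^k$-shape differentiable at $M_f$, for which \eqref{eq:main} holds for no $\ell$, even if $X$ is restricted to $C_c^\infty(D,\R^2)$.
\end{itemize}
\end{proposition}
\begin{proof}
For $X=(X_1,X_2)$ and $0<s\le1$ put
\[
a(s):=X_2(s,0),\qquad b(s):=X(s,f(s))\cdot(-f'(s),1),\qquad u_X(s):=\frac{b(s)-a(s)}{f'(s)} .
\]
For $0<s<1$, the functional $X\mapsto u_X(s)$ is a normal difference of length two. Moreover,
\begin{equation}\label{eq:u}
u_X(s)=\frac{f(s)}{f'(s)}\int_0^1\partial_yX_2(s,\tau f(s))\,d\tau-X_1(s,f(s)),
\end{equation}
where $f/f'$ equals $s/p$ in case (i) and $s^2$ in case (ii).

\emph{Lower bounds.} The integral in \eqref{eq:u} has $C^{k-1}$ norm at most $C\|X\|_k$. Hence $u_X(s)$ differs from a polynomial of degree less than $k$ by at most $Cs^k\|X\|_k$. It follows that the normal differences
\[
\lambda_s(X):=s^{-k}\sum_{i=0}^k(-1)^i\binom ki u_X\big((i+1)s\big),\qquad 0<s\le\frac1{2k+2},
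\]
satisfy $\|\lambda_s\|_{-k}\le C$. Let $s_j:=(2k+2)^{-j}$. By Theorem~\ref{thm:general}(ii) there is a $C^k$-shape differentiable $J$ with
\[
dJ(M_f)=\sum_{j=1}^\infty j^{-2}\lambda_{s_j}.
\]

Fix $\beta\in C^\infty_c((\frac12,\frac32))$ with $\beta(1)=1$, and put $X^j(x,y):=(0,\beta(x/s_j)\gamma_j(y))$. Here $\gamma_j\in C^\infty_c(\R)$ satisfies $\gamma_j(0)=1$, and its support is so small that $X^j$ is supported in $D$ and vanishes on the upper edge. Then $u_{X^j}(s)=-\beta(s/s_j)/f'(s)$. Among the points $(i+1)s_m$ with $0\le i\le k$ and $m\ge1$, only $s_j$ lies in $(s_j/2,3s_j/2)$. Thus
\begin{equation}\label{eq:large}
|dJ(M_f)(X^j)|=\frac{1}{j^2s_j^kf'(s_j)} .
\end{equation}

Over $0<x<1$, the bundle $N(M_f)$ consists of the normal $(0,-1)$ on the lower edge and of normals with $\nu_2>0$ on the upper edge. Fix $\vartheta\in C_c^\infty((-2,0))$ with $\vartheta(-1)=-1$. Then $X^j\cdot\nu=\beta(x/s_j)\vartheta(\nu_2)$ on $N(M_f)$, and so $\|X^j\cdot\nu\|_{C^\ell(N(M_f))}\le Cs_j^{-\ell}$. If \eqref{eq:main} holds, then \eqref{eq:large} gives
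\[
s_j^{\ell-k}\le Cj^2f'(s_j)\quad\text{for all }j.
\]
For $f(s)=s^p$ this forces $\ell\ge k+p-1$. For $f(s)=e^{-1/s}$ it is impossible.

\emph{Upper bound.} Let $f(s)=s^p$, $\ell=k+p-1$, $X\in C_b^\ell$ and $\rho:=\|X\cdot\nu\|_{C^\ell(N(M_f))}$. The $C^\ell([0,1])$ norms of $a$ and $b$ are at most $C\rho$. By \eqref{eq:u}, $b(s)-a(s)=O(s^{p-1})$, so Taylor's formula gives
\[
u_X(s)=\frac1{p\,(p-2)!}\int_0^1(1-\tau)^{p-2}(b-a)^{(p-1)}(\tau s)\,d\tau .
\]
Hence $\|u_X\|_{C^k([0,1])}\le C\rho$. Also $u_X(0)=-X_1(0,0)$ by \eqref{eq:u}. Below, functions on $[0,1]$ are extended to $\R$ with comparable $C^k$ norm.

Put $Y^0(x,y):=(-u_X(x),a(x))$. Then $X-Y^0$ is parallel to the upper and lower edges and vanishes at the origin. Its normal component on the right edge is $e(y):=X_1(1,y)+u_X(1)$, and $\|e\|_{C^k([0,1])}\le C\rho$. Choose $\zeta\in C_c^\infty(\{x>0\})$ equal to $1$ on the right edge, and put
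\[
Y^1(x,y):=\zeta(x,y)\,e(y/x^p)\,(1,py/x).
\]
This field is parallel to the upper and lower edges and has normal component $e$ on the right edge. So $X-Y^0-Y^1$ is parallel to all three edges. It therefore vanishes at the two corners, and it also vanishes at the origin. By Lemma~\ref{lem:nagumo}(b) it is tangent to $M_f$. Since $\|Y^0+Y^1\|_k\le C\rho$, estimate \eqref{eq:HB} holds with $\ell=k+p-1$, and \eqref{eq:main} follows.
\end{proof}

\begin{cor}
The conclusion of Theorem~\ref{thm:main}(i) holds for all non-empty compact sets definable in a given o-minimal structure if and only if the structure is polynomially bounded.
\end{cor}
\begin{proof}
One direction is Theorem~\ref{thm:main}. By Miller's theorem \cite{Mi}, an o-minimal structure that is not polynomially bounded defines the exponential function. It then contains the set of Proposition~\ref{prop:cusp}(ii).
\end{proof}

\begin{rem}
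Analyticity cannot be weakened to $C^\infty$ regularity in Corollary~\ref{cor:union}. For $f(s)=e^{-1/s}$, the set $\fr(M_f)$ is a union of three $C^\infty$ arcs. The $\lambda_{s_j}$ are normal differences for this set too, so $\sum_jj^{-2}\lambda_{s_j}$ is a shape derivative there. The field $X^j$ vanishes on two of the arcs and at all end points, and its normal part on the third arc has $C^\ell$ norm $O(s_j^{-\ell})$. In view of \eqref{eq:large}, the formula of Corollary~\ref{cor:union} fails for every $\ell$.
\end{rem}

\end{document}
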